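# Optimal Sample Thresholds for Random Interpolators via Generic Slicing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how few samples a random interpolator needs to reach zero generalization error when the student is parametrized as well as possible. Yoshida, Ishikawa and Imaizumi (2025) bounded this number by the codimension of the teacher-equivalent set plus one. We prove a converse and then optimize over all sufficiently expressive models, with no limit on their number of parameters. For polynomial models, the obstruction is the degree $\delta$. For $s$-sparse teachers in dimension $N$, we find the optimal threshold up to absolute constants at every degree. It is $\Theta(\delta s(N/s)^{1/\delta})$ when $\delta\le\log(N/s)$. In $d\times d$ matrix sensing, a quadratic model that learns even one teacher from $O(d)$ samples needs $(1-o(1))d^2$ samples for almost every teacher of rank $1\ll r\ll d$, whereas one cubic model needs $O(dr)$ at every rank. Both lower bounds extend to Guess and Check, losing at most a factor of order $\delta$. For deep networks with any non-polynomial analytic activation, the optimum over analytic parametrizations is exactly the functional dimension of the teacher plus two.

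## 1 Introduction

One explanation for the generalization of large models does not involve the optimizer. It holds that most parameters fitting the training data already generalize, because simple functions have many representations (Chiang et al., 2023; Buzaglo et al., 2024).

Yoshida, Ishikawa and Imaizumi (2025) gave this idea an exact form. In an analytic teacher–student model, suppose that the parameters representing the teacher form a set of codimension $c$. They proved that a random interpolator of $c+1$ samples equals the teacher almost surely, and called the first sample size at which this happens the *strong sample complexity*. For deep linear networks their bound is $d^*+1$, where $d^*$ counts the teacher's parameters. For nonlinear networks it grows with the student's width.

The codimension depends on how the functions are parametrized. Extra factors, gates and shared weights change it without changing the function class. A lower bound for one architecture therefore does not tell us how far the theory can go, and we ask:

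> *How small can the strong sample complexity be made by any choice of parametrization, however large?*

### 1.1 Our Result

Call a model *full* if it can represent every function of the class near each teacher. Its *degree* is its degree as a polynomial in the parameters. A linear network of depth $\delta$, with any connectivity and weight sharing, has degree at most $\delta$.

**Theorem 1 (Informal statement of Theorem 5).** *Over all full models of degree at most $\delta$, the best strong sample complexity for $s$-sparse teachers in dimension $N$ is, up to absolute constants,*

$$
\delta s\Big(\frac Ns\Big)^{1/\delta}\quad\text{if }\delta\le\Lambda,
\qquad
s+\frac{s\Lambda}{\log(e\delta/\Lambda)}\quad\text{if }\delta>\Lambda,
\qquad\text{where }\Lambda=\log\frac Ns .
$$

Thus every full quadratic model needs $\Omega(\sqrt{sN})$ samples. In contrast, the minimum-norm interpolator of the quadratic model $u\odot v$ minimizes the $\ell^1$ norm of the product, and needs only $O(s\log(N/s))$ Gaussian samples (Donoho, 2006). No amount of overparametrization at bounded degree lets a random interpolator match this bias. Degree of order $\log(N/s)$ is necessary and sufficient.

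Our contributions are the following.

1. We prove a converse to the bound of Yoshida et al. For full models of an $N$-dimensional linear class, the threshold is exactly $\min\{c+1,N\}$ (Theorem 2).
2. We reduce polynomial models of arbitrary size to small ones (Theorem 3). This gives the lower bound in Theorem 1, which two constructions match.
3. We show that adapting to the teacher costs one degree (Proposition 6). In matrix sensing, degree three is necessary and sufficient to adapt to the rank (Theorem 7).
4. We show that one analytic gate gives the bound $d^*+2$ for nonlinear networks of every width, and that this construction is optimal for almost every teacher (Theorem 8).

### 1.2 Related Works

**Generalization of random interpolators.** Buzaglo et al. (2024) bounded the error of random interpolating quantized networks with a narrow teacher. Madhow and Wang (2026) treated ReLU networks with continuous weights. Alexander et al. (2025) showed that Guess and Check in matrix factorization deteriorates with width and improves with depth. These results concern specified architectures. We know of no earlier lower bound for random interpolators that covers all models of a given degree beyond dimension counting.

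**Geometry of the teacher-equivalent set.** Luo et al. (2023) found sample sizes at which branches of this set separate from the other interpolators of a two-layer network. Pepin Lehalleur and Rimányi (2024) computed its codimension for products of matrices. Li et al. (2018) measured the codimension of solution sets by training in random affine subspaces. Theorem 3(i) uses the same geometric idea over $\mathbb C$.

**Images of polynomial maps.** Our counting argument is the dimension method of Shoup and Smolensky (1997), which Raz (2010) used to construct elusive functions. Maps covering all sparse vectors appear in polynomial identity testing (Shpilka and Volkovich, 2015; Medini and Shpilka, 2021), and our second construction uses their interpolation selectors. Chattopadhyay et al. (2024) reduce the number of inputs of polynomial sources over $\mathbb F_2$ by restricting to a subspace.

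### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\odot$ for the entrywise product. Logarithms are natural unless a base is shown. The dimension of a real set is the largest dimension of an analytic manifold it contains, with $\dim\emptyset=-\infty$.

## 2 Preliminaries

### 2.1 Regression Problem with Teacher-Student Setting

Let $\mathcal X\subset\mathbb R^m$ be open and connected. A *function class* is a real analytic map $F:\mathcal X\times\mathbb R^N\to\mathbb R$. The teacher is $f^*=F(\cdot;w^*)$. We observe $y_i=f^*(x_i)$, where the $x_i$ are i.i.d. from an absolutely continuous distribution on $\mathcal X$.

The *tangent rank* $\rho(w)$ is the dimension of the span of the functions $\partial F(\cdot;w)/\partial w_j$. We use the same term for any analytic family of functions.

The class is *linear* if $F(x;w)=\langle w,\psi(x)\rangle$ with linearly independent $\psi_1,\dots,\psi_N$. Then $\rho\equiv N$. Teachers in a linear class always lie in $[-1,1]^N$.

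### 2.2 Parametrization

A *parametrization* consists of a compact box or ball $\Theta\subset\mathbb R^D$ with nonempty interior, and a map $\varphi$ into $\mathbb R^N$ that is analytic on a connected neighborhood of $\Theta$. The student is

$$f(x;\theta)=F(x;\varphi(\theta)).$$

The dimension $D$ is unrestricted.

**Definition 1 (Fullness).** A parametrization is *full at $w$* if $\varphi(\operatorname{int}\Theta)$ contains a neighborhood of $w$. For a linear class, it is *full* if it is full at every point of $[-1,1]^N$.

## 3 Interpolator and Teacher-Equivalent Set

We use the notions of Yoshida et al. (2025). The interpolating parameter set and the teacher-equivalent set are

$$
\hat\Theta_n=\{\theta\in\Theta: f(x_i;\theta)=y_i\ \ \forall i\in[n]\},\qquad
\bar\Theta=\{\theta\in\Theta:f(\cdot;\theta)=f^*\}.
$$

The squared-loss generalization error vanishes exactly on $\bar\Theta$. We assume $\bar\Theta\ne\emptyset$ and put $c(w^*)=D-\dim\bar\Theta$.

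A *random interpolator* is drawn uniformly from $\hat\Theta_n$, that is, from its normalized top-dimensional Hausdorff measure. Any positive density gives the same results.

**Definition 2 (Strong sample complexity).** $k(w^*)$ is the least $n\ge1$ such that, given the data, a random interpolator lies in $\bar\Theta$ with probability one.

For polynomial $\varphi$, let $\kappa(w)$ be the codimension of the complex fiber $\{\theta\in\mathbb C^D:\varphi(\theta)=w\}$.

## 4 Generalization Error Analysis

### 4.1 Main Theorems

The upper bound in the next theorem is due to Yoshida et al.

**Theorem 2 (Exact threshold).** *Almost surely $k(w^*)\le c(w^*)+1$. If $\varphi$ is full at $w^*$, then almost surely*

$$k(w^*)\ge\min\{c(w^*)+1,\ \rho(w^*)\},$$

*and for $1\le n<\min\{c(w^*),\rho(w^*)\}$ a random interpolator has positive generalization error with probability one. If in addition the class is linear, then $k(w^*)=\min\{c(w^*)+1,N\}$ almost surely.*

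For example, a scalar-output deep linear network parametrizes the affine functions, so $N=m+1$. At a parameter representing a nonconstant teacher, the first layer alone makes $\varphi$ a submersion. For a large enough box, $k=m+1$. In the linear experiment of Yoshida et al., the bound is $22$ and the exact threshold is $3$.

Fullness cannot be dropped. If $f(x;u)=\langle u\odot u,x\rangle$, the teacher is zero and the inputs have positive entries, then $k=1$ although $c=N$.

For a full polynomial parametrization of a linear class,

$$\kappa(w)\le\min\{c(w),N\}\le k(w).\tag{1}$$

Indeed, complexifying a chart of $\bar\Theta$ gives $\kappa\le c$, and a nonempty complex variety defined by $N$ equations has codimension at most $N$. The next theorem therefore constrains the teachers that one model can learn from few samples.

**Theorem 3 (Slicing).** *Let $\varphi$ have degree at most $\delta$, and let $T$ be a countable set with $\kappa(w)\le t$ for all $w\in T$.*

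*(i) Some polynomial map $\gamma:\mathbb C^t\to\mathbb C^N$ of degree at most $\delta$ has image containing $T$.*

*(ii) Suppose also that $\kappa(w^\circ)\le t_0\le t$ for some $w^\circ$. Then there are polynomial maps $\Psi_1,\dots,\Psi_{t_0}:\mathbb C^{t+t_0}\to\mathbb C^N$ of degree at most $\delta-1$ such that every $w\in T$ has the form*

$$w=w^\circ+\sum_{i=1}^{t_0}a_i\Psi_i(y),\qquad a\in\mathbb C^{t_0},\ y\in\mathbb C^{t+t_0}.$$

Part (i) removes the number of parameters from the problem. Part (ii) says that learning a single teacher very cheaply uses up one degree.

### 4.2 Analysis for Near Interpolator Case

Guess and Check (G&C) returns $\theta_\varepsilon$ uniformly distributed on the parameters with training loss at most $\varepsilon$. We say that it *recovers* $w^*$ if, with the data fixed, $\varphi(\theta_\varepsilon)\to w^*$ in probability as $\varepsilon\to0$. Singularities of $\varphi$ give extra volume to parts of a sublevel set, so Theorem 2 does not apply directly. Their benefit is limited by the degree.

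**Proposition 4.** *Let $F(x;w)=\langle w,x\rangle$, and let $\varphi$ be full of degree at most $\delta$. If $n\ge k(w^*)$, then almost surely G&C recovers $w^*$. If $n<\kappa(w^*)/\delta$, then almost surely it does not.*

### 4.3 Proof Outline

For Theorem 2, we find a wrong interpolating function that is a regular value of $\varphi$. Near one of its preimages, the wrong interpolators form a manifold of codimension $n$. When $n\le c$, this manifold has dimension at least $\dim\bar\Theta$.

For Theorem 3, a generic $t$-dimensional complex affine subspace meets the fibers over all points of $T$. We restrict $\varphi$ to it. Within the slice, every point can be reached from the fiber over $w^\circ$ by moving in $t_0$ fixed directions. Taking differences along these directions lowers the degree.

## 5 Application to Specific Models

### 5.1 Sparse Linear Teachers

Fix a linear class. Let $K(N,s,\delta)$ be the minimum, over full parametrizations of degree at most $\delta$, of the largest $k(w)$ among teachers with at most $s$ nonzero entries.

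**Theorem 5.** *Let $1\le s\le N/3$ and $\Lambda=\log(N/s)$. For every integer $\delta\ge1$, $K(N,s,\delta)$ is within absolute constant factors of*

$$
R=\begin{cases}\delta s(N/s)^{1/\delta},&\delta\le\Lambda,\\[2pt] s+s\Lambda/\log(e\delta/\Lambda),&\delta>\Lambda.\end{cases}
$$

*Always $K\ge s+2$, with equality when $\delta>\binom Ns$. In any one full model of degree at most $\delta$, at most $\binom{t+s\delta}{t}$ sets of size at most $s$ are the support of a teacher with $k(w)\le t$.*

The last assertion shows that, well below the threshold, the model fails on most supports. For $\psi(x)=x$, the proof also shows that G&C needs

$$n\ge s\big(e^{-1}(N/s)^{1/\delta}-1\big)\tag{2}$$

samples to recover every $s$-sparse teacher. At fixed degree and large $N/s$, this has the optimal order by Proposition 4.

As an illustration, take $N=10^6$ and $s=1$. The best quadratic model needs between $1413$ and $2002$ samples. The best model of unrestricted degree needs $3$.

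The models attaining Theorem 5 depend on $s$. At fixed degree, removing this dependence costs one more degree.

**Proposition 6.** *(i) For each $\delta\ge1$, one full model of degree at most $\delta+1$ satisfies*

$$k(w)\le4\delta s(N/s)^{1/\delta}+\log_2N+3$$

*for all $s\in[N]$ and all $s$-sparse teachers.*

*(ii) Let $\delta\ge2$ and $1\le s\le N/3$. In a full model of degree at most $\delta$, let $k_0$ be the minimum of $k$ over all teachers and $k_s$ its maximum over $s$-sparse teachers. Then*

$$k_s\ge\frac s{23}\Big(\frac N{k_0+s}\Big)^{1/(\delta-1)}.$$

So a model of fixed degree $\delta$ that has the optimal order at $s=1$ attains at best the rate of degree $\delta-1$ once $s\ge N^{1/\delta}$.

### 5.2 Matrix Sensing

Consider a linear class with $N=d^2$, and view $w$ as a $d\times d$ matrix. A teacher of rank at most $r$ is $UV$ with $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{r\times d}$.

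**Theorem 7.** *(i) In any full model of degree at most two, let $k_0$ be the minimum of $k$ over all teachers. For every $r\in[d]$ and almost every $(U,V)$ with $UV\in[-1,1]^{d\times d}$,*

$$k(UV)+k_0+2\ \ge\ \Big(d-\frac r4-\frac{k_0}r\Big)_+^2 .$$

*(ii) The cubic model $P\operatorname{diag}(g)\,Q$, with $P,Q\in\mathbb R^{d\times d}$ and $g\in\mathbb R^d$ in a large enough box, is full. It satisfies $k(w)\le(2\operatorname{rank}w+1)d+1$ for every teacher.*

If $r=o(d)$ and $k_0=o(dr)$, the quadratic model needs $(1-o(1))d^2$ samples, asymptotically as many as ordinary linear regression. The scale $dr$ is correct, since the full quadratic model $UV+gM$ with scalar $g$ and $M\in\mathbb R^{d\times d}$ learns rank $r$ from $2dr+2$ samples.

For $\psi(x)=x$, part (i) also holds for G&C, with each sample size replaced by twice its value.

### 5.3 Fully Connected Deep Neural Network

Let $F(x;w)$ be a scalar-output fully connected network with biases, hidden widths $m_1,\dots,m_{L-1}$, and a non-polynomial analytic activation $\sigma:\mathbb R\to\mathbb R$. Its weights range over $W=[-B,B]^N$.

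The teacher has the same depth and activation, widths $1\le m_\ell^*\le m_\ell$, and weights $\eta\in(-B,B)^{d^*}$. Its *functional dimension* $r^*\le d^*$ is the maximal tangent rank of the teacher architecture.

**Theorem 8.** *(i) Suppose $\sum_\ell(m_\ell-m_\ell^*)\ge2$. For every analytic parametrization that is full at all points of $\operatorname{int}W$, and almost every $\eta$, we have $k\ge r^*+2$ almost surely.*

*(ii) There is one such parametrization, with $N+1$ parameters and image exactly $W$, that satisfies the following for all teacher widths. For every $\eta$, almost surely $k\le d^*+2$. For almost every $\eta$, almost surely $k\le r^*+2$.*

The bound of Yoshida et al. for the standard parametrization is $\sum_\ell m_\ell^*(m_{\ell-1}+1)+1$. One additional parameter removes its dependence on the student's width, and no analytic reparametrization saves a further sample on a set of teachers of positive measure.

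## 6 Conclusion

The codimension bound for random interpolators is exact for full models of linear classes, up to the trivial cap $N$. With unrestricted analytic parametrizations, the threshold can be lowered to the dimension of the teacher family plus two. With polynomial parametrizations, the degree limits it, whatever the number of parameters.

Our lower bounds concern exact recovery with scalar outputs and do not exclude small positive error from fewer samples. The constructions come with no efficient sampling algorithm. For G&C at growing degree, a gap of order at most $\delta$ remains.

## Appendix A. Basic Facts

Besides Sard's theorem and standard dimension theory of complex varieties, we use the following.

**(A1)** A nonzero analytic function on a connected manifold has a null zero set. Under a submersion, the preimage of a null set is null, and a null set meets almost every fiber in a null subset of that fiber.

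**(A2)** A compact semianalytic set is a finite disjoint union of connected analytic manifolds, called strata (see Hardt, 1975). Its top-dimensional Hausdorff measure is finite.

**(A3)** (Borel's fixed point theorem.) A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.

**(A4)** For a polynomial map $P$, its log canonical threshold $\operatorname{lct}_z(P)$ is the supremum of the $a$ for which $\|P\|^{-2a}$ is integrable near the complex point $z$.

- It does not increase under restriction to a complex submanifold through $z$ (Demailly and Kollár, 2001).
- If $z$ is an isolated zero in $\mathbb C^q$ with Samuel multiplicity $\mu$, then $\operatorname{lct}_z(P)\ge q\mu^{-1/q}$ (de Fernex et al., 2004, Theorem 0.1).
- If $P$ is real and $a<\inf_z\operatorname{lct}_z(P)$, then $\|P\|^{-a}$ is locally integrable over the reals. On a log resolution defined over $\mathbb R$, the real threshold is the same minimum as the complex one, taken only over divisors with real points (cf. Saito, 2007, Corollary 2).

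**Lemma 9.** *A random interpolator lies in $\bar\Theta$ with probability one if and only if $\dim(\hat\Theta_n\setminus\bar\Theta)<\dim\bar\Theta$. The probability is zero if $\dim\hat\Theta_n>\dim\bar\Theta$.*

*Proof.* Stratify $\hat\Theta_n$ by (A2). By (A1), the closed set $\bar\Theta$ either contains a given stratum or is null in it.

If it contains every top-dimensional stratum, the probability is one and $\hat\Theta_n\setminus\bar\Theta$ lies in the lower strata. Otherwise $\hat\Theta_n\setminus\bar\Theta$ contains an open part of a top stratum, so it has positive probability and dimension at least $\dim\bar\Theta$. If $\dim\bar\Theta<\dim\hat\Theta_n$, then $\bar\Theta$ contains no top stratum. ∎

## Appendix B. Proof of Theorem 2

Write $G(x;w)=F(x;w)-f^*(x)$, $g(x;\theta)=G(x;\varphi(\theta))$ and $\mathbf x=(x_1,\dots,x_n)$. It suffices to consider Lebesgue-almost every $\mathbf x$.

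**Step 1: The upper bound.** We include a short proof for completeness. If $\theta\notin\bar\Theta$, each zero of $g(\cdot;\theta)$ has finite order. So for $\theta\in\hat\Theta_n\setminus\bar\Theta$ there are multi-indices $\alpha_i$ with

$$\partial_x^{\alpha_i}g(x_i;\theta)=0,\qquad\nabla_x\partial_x^{\alpha_i}g(x_i;\theta)\ne0\qquad(i\in[n]).$$

For fixed $(\alpha_i)$, these conditions define a manifold of codimension $n$ in the variables $(\theta,\mathbf x)$. By Sard's theorem, its fiber over almost every $\mathbf x$ is empty or has dimension $D-n$. There are countably many $(\alpha_i)$, so $\dim(\hat\Theta_n\setminus\bar\Theta)\le D-n$. Lemma 9 gives $k\le c+1$.

**Step 2: Wrong interpolating weights with simple zeros.** Let $1\le n<\rho(w^*)$ and $\xi(x)=\nabla_wF(x;w^*)$. The values of $\xi$ span a space of dimension $\rho(w^*)\ge2$. Hence $\xi$ and $\partial_a\xi$ are independent somewhere, for some input coordinate $a$. Otherwise $\xi$ would take values in one line on an open set, and so everywhere.

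Starting from such a point and adding points one at a time, we see from (A1) that for almost every $\mathbf x$ and every $i$, the vectors

$$\partial_a\xi(x_i),\ \xi(x_1),\dots,\xi(x_n)$$

are independent. For such $\mathbf x$, choose $v$ orthogonal to all $\xi(x_i)$ and to none of the $\partial_a\xi(x_i)$. The implicit function theorem gives a curve $w(\tau)=w^*+\tau v+O(\tau^2)$ with $G(x_i;w(\tau))=0$ for all $i$. For small $\tau\ne0$,

$$\partial_aG(x_i;w(\tau))=\tau\langle v,\partial_a\xi(x_i)\rangle+O(\tau^2)\ne0.$$

**Step 3: Lifting to parameters.** Let $O\subset\varphi(\operatorname{int}\Theta)$ be an open neighborhood of $w^*$. Let $I\subset\mathcal X^n\times O$ consist of the pairs $(\mathbf x,w)$ for which all $G(x_i;w)$ vanish, no $\partial_aG(x_i;w)$ vanishes, and the vectors $\nabla_wG(x_i;w)$ are independent.

The set $I$ is a manifold, and both of its projections are submersions. By Step 2, almost every fiber $I_{\mathbf x}$ is nonempty. The critical values of $\varphi$ form a null set. Applying (A1) to the two projections, almost every $I_{\mathbf x}$ contains a regular value $w=\varphi(\theta)$ with $\theta\in\operatorname{int}\Theta$.

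At this $\theta$, the map $\theta'\mapsto(g(x_i;\theta'))_{i\le n}$ vanishes and is a submersion. Also $\partial_ag(x_1;\theta')\ne0$ nearby, so no nearby parameter lies in $\bar\Theta$. Thus $\hat\Theta_n\setminus\bar\Theta$ contains a manifold of dimension $D-n$. Lemma 9 gives both lower-bound assertions.

In a linear class, $\psi(x_1),\dots,\psi(x_N)$ are almost surely independent. Hence $\hat\Theta_N=\bar\Theta$ and $k\le N$. ∎

The following consequence is used for Theorems 5 and 8.

**Lemma 10.** *Let $f^*_\eta$ be an analytic family of teachers, indexed by a connected open set, with maximal tangent rank $r\ge1$. Suppose that almost every $f^*_\eta$ equals $F(\cdot;w)$ for some $w$ at which $\varphi$ is full and $\rho(w)\ge r+2$. Then for almost every $\eta$, almost surely $k\ge r+2$.*

*Proof.* By Theorem 2 it suffices to show $c\ge r+1$. Near such a $w$ we still have $\rho\ge r+2$, and $\varphi$ attains a regular value there. So the student has tangent rank at least $r+1$ somewhere. By (A1), we can choose $z_1,\dots,z_{r+1}\in\mathcal X$ such that

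$$\Phi(\theta)=(f(z_i;\theta))_{i\le r+1},\qquad Y(\eta)=(f_\eta^*(z_i))_{i\le r}$$

are submersions outside null sets. Let $\Sigma$ be the critical set of $\Phi$, and let $\Phi'$ consist of its first $r$ coordinates.

For almost every $y$, the fiber $\Phi'^{-1}(y)$ is empty or a $(D-r)$-manifold in which $\Sigma$ is null. For almost every $\eta$, this applies to $y=Y(\eta)$, whose fiber contains $\bar\Theta$.

A $(D-r)$-manifold inside $\bar\Theta$ would be open in that fiber. Since $\Phi$ is constant on it, it would also lie in $\Sigma$, a contradiction. ∎

## Appendix C. Proof of Theorem 3

**Step 1: A generic slice meets a large variety.** Let $V\subset\mathbb C^D$ be irreducible of codimension at most $t$. The affine maps $A:\mathbb C^t\to\mathbb C^D$ whose image meets $V$ form a constructible set, by Chevalley's theorem.

Some $A$ meets $V$ transversally at a smooth point, and all nearby maps then meet $V$ too. The constructible set therefore has Euclidean interior, so it contains a nonempty Zariski-open set. Thus almost every $A$ meets $V$.

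**Step 2: Part (i).** For each $w\in T$, choose a component of its complex fiber of codimension at most $t$. Since $T$ is countable, one map $A$ meets all these components. Put $\gamma=\varphi\circ A$.

**Step 3: Part (ii).** Require also that $A$ meet a component $V^\circ$ of the fiber over $w^\circ$ of codimension at most $t_0$. By the affine dimension theorem, the nonempty set $A^{-1}(V^\circ)$ has a component $Z$ of codimension at most $t_0$ in $\mathbb C^t$.

Noether normalization gives a linear map $\mathbb C^t\to\mathbb C^{\dim Z}$ that is surjective on $Z$. Its kernel is spanned by vectors $e_1,\dots,e_{t_0}$. So every $p\in\mathbb C^t$ satisfies $p-\sum_ia_ie_i\in Z$ for some $a$.

As a polynomial in $(p,a)$, the difference $\gamma(p)-\gamma(p-\sum_ia_ie_i)$ has degree at most $\delta$ and vanishes at $a=0$. It therefore equals $\sum_ia_i\Psi_i(p,a)$ with $\deg\Psi_i\le\delta-1$. Since $\gamma=w^\circ$ on $Z$, the claim follows with $y=(p,a)$. ∎

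## Appendix D. Proof of Proposition 4

We combine the energy argument for projections (Kaufman, 1968) with log canonical thresholds, whose role in learning theory is due to Watanabe (2009).

Put $P=\varphi-w^*$, and let $A$ be the $n\times N$ data matrix. The claims concern almost every $A$, so we may take its entries to be standard Gaussian. After reparametrizing the tolerance, G&C is uniform on

$$S_\varepsilon=\{\theta\in\Theta:\|AP(\theta)\|\le\varepsilon\}.$$

For $p\ne0$,

$$\mathbb P(\|Ap\|\le\varepsilon)\le(\varepsilon/\|p\|)^n.\tag{3}$$

**Step 1: Recovery.** If $n\ge N$, then $A$ is injective and the claim is immediate. Otherwise $n\ge k$ means $n>c$. A thin tube around a $(D-c)$-manifold in $\bar\Theta$ shows that $\operatorname{Vol}S_\varepsilon\ge C\varepsilon^c$ for small $\varepsilon$ and some $C=C(A)>0$.

Fix $\beta>0$, and let $v(\varepsilon)$ be the volume of $S_\varepsilon\cap\{\|P\|\ge\beta\}$. By (3), $\sum_j2^{jc}v(2^{-j})$ has finite expectation. Since $v$ is monotone, $v(\varepsilon)=o(\varepsilon^c)$ almost surely. Taking all rational $\beta$ proves recovery.

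**Step 2: Integrability.** Write $\kappa=\kappa(w^*)$, and let $z$ be a complex zero of $P$. On a generic $\kappa$-dimensional affine subspace through $z$, this zero is isolated. It remains an isolated zero of $\kappa$ generic linear combinations of the coordinates of $P$. By Bézout's inequality, their multiplicity at $z$ is at most $\delta^\kappa$.

These combinations are bounded by a multiple of $\|P\|$, so (A4) gives $\operatorname{lct}_z(P)\ge\kappa/\delta$. Consequently $\int_\Theta\|P\|^{-n}<\infty$ whenever $n<\kappa/\delta$.

**Step 3: Failure.** For such $n$, (3) shows that $\mathbb E\operatorname{Vol}S_\varepsilon=O(\varepsilon^n)$. By Fatou's lemma, almost surely $\operatorname{Vol}S_\varepsilon=O(\varepsilon^n)$ along some sequence $\varepsilon\to0$.

Since $n<\kappa\le N$, Step 3 of Appendix B gives an interior point where $P\ne0$, $AP=0$, and $AP$ is a submersion. A neighborhood of it on which $\|P\|$ is bounded below contributes volume at least a positive multiple of $\varepsilon^n$ to $S_\varepsilon$. Along the sequence, G&C lands in this neighborhood with probability bounded away from zero. ∎

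## Appendix E. Proofs of Theorem 5 and Proposition 6

### E.1 Lower bound

**Step 1: Counting supports.** Let $\mathcal S$ be the family of sets $S$, $|S|\le s$, that are the support of a teacher $w_S$ with $\kappa(w_S)\le t$. Theorem 3(i) gives $\gamma$ and points $p_S$ with $\gamma(p_S)=w_S$.

The polynomial $\prod_{j\in S}\gamma_j$ is nonzero at $p_{S'}$ exactly when $S\subset S'$. The evaluation matrix is therefore triangular with nonzero diagonal, and these polynomials are independent. They have degree at most $s\delta$ in $t$ variables, so

$$|\mathcal S|\le\binom{t+s\delta}{t}.\tag{4}$$

By (1), this proves the assertion about supports.

We will use $\binom Ns\ge(N/s)^s$ and $\binom{a+b}a\le(e(a+b)/a)^a$. By Proposition 4, taking $t=\delta n$ in (4) gives (2).

**Step 2: Solving the inequality.** Lemma 10, applied to the teachers supported on $[s]$, gives $K\ge s+2$. Put $\tau=K/s\ge1$. Taking $t=K$ in (4) gives

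$$\Lambda\le\delta\log\big(e(1+\tau/\delta)\big),\qquad\Lambda\le\tau\log\big(e(1+\delta/\tau)\big).$$

If $\delta\le\Lambda/2$, the first inequality yields $\tau\ge\delta(e^{\Lambda/\delta-1}-1)\ge\delta e^{\Lambda/\delta}/5$. Thus $K\ge R/5$.

Otherwise put $y=\Lambda/\tau$. The second inequality gives $y\le1+\log(1+y)+\log(1+\delta/\Lambda)$. Since $\log(1+y)\le(1+y)/2$,

$$y\le3+2\log(1+\delta/\Lambda).$$

For $\Lambda/2<\delta\le\Lambda$, this gives $K\ge s\Lambda/5$, while $R\le e^2s\Lambda$. For $\delta>\Lambda$, it gives $y\le5\log(e\delta/\Lambda)$. Together with $\tau\ge1$, this yields $K\ge R/6$.

### E.2 Upper bound

Call a polynomial map $\gamma:\mathbb R^t\to\mathbb R^N$ an *$s$-generator* if the image of some bounded set contains all $s$-sparse vectors in $[-2,2]^N$. Given one, put

$$\varphi(u,g,v)=\gamma(u)+gv,\qquad g\in\mathbb R,\ v\in\mathbb R^N.$$

This model is full on a large box and has degree $\max\{\deg\gamma,2\}$. Fixing $u$ and setting $g=0$ represents an $s$-sparse teacher with $v$ free. Hence $c\le t+1$ and $k\le t+2$.

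**Construction 1: Products along a tree.** Let $b=\lceil(N/s)^{1/\delta}\rceil$. Take $s$ complete $b$-ary trees of depth $\delta$, and identify $[N]$ with some of their leaves. Label the nodes $\nu$ by distinct reals $a_\nu$. The variables are the coefficients of univariate polynomials $p_1,\dots,p_\delta$ of degree less than $sb$. If $\nu_\ell(j)$ is the ancestor of leaf $j$ at depth $\ell$, set

$$\gamma_j=\prod_{\ell=1}^{\delta}p_\ell\big(a_{\nu_\ell(j)}\big).$$

This has degree $\delta$ in $t=\delta sb\le2\delta s(N/s)^{1/\delta}$ variables.

Given an $s$-sparse $w$, call a node *active* if it is a root or an ancestor of the support. Each level has at most $s$ active nodes, with at most $sb$ children in total. So $p_\ell$ can be prescribed freely on the children of the active nodes of depth $\ell-1$.

For $\ell<\delta$, prescribe $1$ on active children and $0$ on the other children. For $\ell=\delta$, prescribe $w_j$ on each child $j\in[N]$. A leaf whose parent is active receives $w_j$. Every other leaf gets a zero factor at its first inactive ancestor. Thus $\gamma=w$. The coefficients are bounded, since there are finitely many supports.

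**Construction 2: Selection within buckets.** Suppose $\delta\ge12\Lambda$. We use the standard random construction of an expander. Let each coordinate choose $q=\lceil\Lambda\rceil+3$ buckets independently and uniformly among $8s$. The probability that, for some $j\le s$, some $j$ coordinates make all their choices within $j$ buckets is at most

$$
\sum_{j=1}^s\binom Nj\binom{8s}j\Big(\frac j{8s}\Big)^{qj}
\le\sum_{j=1}^s\Big[\frac{e^2N}{8s}\Big(\frac j{8s}\Big)^{q-2}\Big]^j
\le\sum_{j\ge1}(e/8)^{(\Lambda+2)j}<1 .
$$

Fix an outcome where this does not happen. By Hall's theorem, any set of at most $s$ coordinates can be matched to distinct buckets containing them.

Split the buckets into pieces of size at most $\lceil qN/s\rceil\le e^{3\Lambda}$. Their total size is at most $qN$, so at most $9s$ pieces are needed. The matching property is preserved.

Put $b=\lfloor\delta/(4\Lambda)\rfloor\ge3$ and $h=\lceil3\Lambda/\log b\rceil\le4\Lambda$. Within a piece, give each coordinate $j$ a distinct word $(j_1,\dots,j_h)\in[b]^h$. Let $\lambda_1,\dots,\lambda_b$ be the Lagrange polynomials on $[b]$. Each piece has its own variables $z,y_1,\dots,y_h$ and adds

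$$z\prod_{i=1}^h\lambda_{j_i}(y_i)$$

to each of its coordinates $j$.

A piece can thus place any value on one chosen coordinate and zero on the others. By the matching property, the sum over pieces is an $s$-generator. Its degree is at most $hb\le\delta$. Since $\log(e\delta/\Lambda)\le4\log b$, it has at most $9s(h+1)\le108R$ variables.

**Combining the cases.**

- For $\delta=1$, the identity map gives $K\le N=R$.
- For $2\le\delta\le\Lambda$, Construction 1 gives $t\le2R$.
- For $\Lambda<\delta<12\Lambda$, Construction 1 at degree $\lfloor\Lambda\rfloor\ge\Lambda/2$ gives $t\le2e^2s\Lambda=O(R)$.
- For $\delta\ge12\Lambda$, use Construction 2.

Finally, let $M(\tau)$ be a polynomial curve of degree at most $\binom Ns$ through the all-ones vector and the indicator vectors of all $s$-sets. The model $M(\tau)\odot v$ is full on a large box and has degree at most $\binom Ns+1$. Fixing $\tau$ and $s$ entries of $v$ represents any $s$-sparse teacher, so $k\le s+2$. This completes the proof of Theorem 5. ∎

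### E.3 Proof of Proposition 6

(i) Construction 1 works for every sparsity in $[N]$. Let $\gamma^{(i)}$ be its generator for sparsity $\min\{2^i,N\}$, where $0\le i\le\lceil\log_2N\rceil$. Put $\varphi=\sum_ig_i\gamma^{(i)}(u_i)$ with scalar gates $g_i$. The last generator makes $\varphi$ full.

For an $s$-sparse teacher, use the first generator of sparsity at least $s$. It has at most $4\delta s(N/s)^{1/\delta}$ variables. Fix these and all the gates, of which there are at most $\log_2N+2$, and apply Theorem 2.

(ii) Apply Theorem 3(ii) with $t=k_s$, $t_0=k_0$, and $T$ the set of $0/1$ vectors with at most $s$ ones.

A nonzero multilinear polynomial of degree at most $s$ is nonzero at the indicator of one of its minimal monomials. So the polynomials $\prod_{j\in S}(w_j-w_j^\circ)$, $|S|=s$, are independent on $T$. They remain independent after substituting $w=w^\circ+\sum_ia_i\Psi_i(y)$. They then have degree $s$ in $a$ and at most $s(\delta-1)$ in $y$, so

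$$\binom Ns\le\binom{k_0+s}s\binom{2k_s+s(\delta-1)}{s(\delta-1)}.$$

Taking $s$-th roots and using $k_s\ge s$ gives $N\le e(k_0+s)(3ek_s/s)^{\delta-1}$. The claim follows since $3e^2<23$. ∎

## Appendix F. Proof of Theorem 7

**Lemma 11.** *If $E\subset\mathbb C^{d\times d}$ is a linear subspace of dimension at most $q$, then*

$$Y_E=\{(U,V)\in\mathbb C^{d\times r}\times\mathbb C^{r\times d}:UV\in E\}$$

*has codimension at least $r(d-\sqrt q)-r^2/4$.*

*Proof.* We may assume $\sqrt q<d$. Each $Y_{E'}$ is a cone, so its dimension equals its dimension at the origin. By upper semicontinuity of fiber dimension, the subspaces $E'$ with $\dim E'=\dim E$ and $\dim Y_{E'}\ge\dim Y_E$ form a closed subset of the Grassmannian.

This subset is invariant under $E'\mapsto gE'h^\top$ for invertible upper triangular $g,h$. By (A3), we may replace $E$ by a fixed point.

Invariance under diagonal matrices means that $E$ is spanned by matrix units. By triangular invariance, if it contains the unit at $(i,j)$, it contains those at all $(i',j')$ with $i'\le i$ and $j'\le j$. In that case $ij\le q$. Hence all matrices in $E$ vanish on the lower right $p\times p$ block, where $p=d-\lfloor\sqrt q\rfloor$.

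Thus $U'V'=0$ on $Y_E$, where $U'$ consists of the last $p$ rows of $U$ and $V'$ of the last $p$ columns of $V$. The part of $\{U'V'=0\}$ on which $U'$ has rank $j$ has codimension

$$(p-j)(r-j)+jp=pr-j(r-j)\ge pr-r^2/4 .\qquad∎$$

**Part (i).** Let $t_0$ be the minimum of $\kappa$ over all teachers, attained at $w^\circ$. Suppose that $\kappa(UV)=t$ on a non-null set of real pairs with $UV\in[-1,1]^{d\times d}$. A countable Euclidean-dense subset of this set is Zariski dense in $\mathbb C^{2dr}$. Apply Theorem 3(ii) to its products.

Since $\delta=2$, the maps $\Psi_i$ are affine, say $\Psi_i(y)=\Psi_{i0}+\sum_jy_j\Psi_{ij}$. Each of the products therefore lies in

$$E_a=\operatorname{span}\Big\{w^\circ,\ \sum_ia_i\Psi_{ij}\ \ (0\le j\le t+t_0)\Big\}$$

for some $a\in\mathbb C^{t_0}$. Here $\dim E_a\le t+t_0+2$.

The constructible set $\{(a,U,V):UV\in E_a\}$ has Zariski-dense projection to $\mathbb C^{2dr}$, so its dimension is at least $2dr$. Some fiber $Y_{E_a}$ then has codimension at most $t_0$. Lemma 11 gives

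$$\sqrt{t+t_0+2}\ \ge\ d-\frac r4-\frac{t_0}r .$$

As $\kappa$ takes finitely many values, this holds with $t=\kappa(UV)$ for almost every pair. The inequality persists when $t$ and $t_0$ are increased. So (1) proves part (i), and Proposition 4 gives the version for G&C.

**Part (ii).** By the singular value decomposition, the model is full on a large box. A teacher of rank $r$ has a representation with $g_{r+1}=\dots=g_d=0$. Fix $g$, the first $r$ columns of $P$ and the first $r$ rows of $Q$. All other parameters are free, so $c\le d+2dr$. Theorem 2 completes the proof. ∎

## Appendix G. Proof of Theorem 8

**Part (i).** By (A1), almost every teacher is nonconstant and has tangent rank $r^*$. By Lemma 10, it suffices to represent such a teacher by some $w\in\operatorname{int}W$ with $\rho(w)\ge r^*+2$.

Embed the teacher in the student and set all weights leaving the extra neurons to zero. Whatever the weights entering those neurons, the student equals the teacher. The derivatives in the teacher's weights span a fixed space of dimension $r^*$.

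Consider an extra neuron in layer $\ell$. Since the teacher is nonconstant, it has a nonconstant unit $h(x)$ in layer $\ell-1$, counting the inputs as layer $0$. By the chain rule, it also has a unit in layer $\ell+1$ such that the derivative $J(x)$ of the output in that unit's pre-activation is not identically zero.

Give the extra neuron the pre-activation $uh(x)$, with $|u|<B$. The derivative of the output in the weight from this neuron to the chosen unit is $J\,\sigma(uh)$.

As $u$ varies, these functions lie in no finite-dimensional space. Otherwise that space would contain all their derivatives $\sigma^{(j)}(0)Jh^j$ at $u=0$. Infinitely many of these are nonzero, because $\sigma$ is not a polynomial. The nonzero ones are independent, because $h$ is nonconstant and analytic functions on $\mathcal X$ have no zero divisors.

So some $u$ adds a new direction to the span obtained so far. Doing this for two extra neurons in turn gives $\rho(w)\ge r^*+2$.

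**Part (ii).** Number the possible teacher width vectors by $p=1,\dots,P$, including the student's own. Let $M^p\in\{0,1\}^N$ select the weights and biases of the subnetwork that uses the first $m_\ell^*$ neurons of each hidden layer. Define

$$
M(\tau)=\sum_{p=1}^P\Big(\frac{\sin\pi(\tau-p)}{\pi(\tau-p)}\Big)^2M^p,\qquad
\varphi(\tau,v)=M(\tau)\odot v,\qquad\Theta=[0,P+1]\times W .
$$

The coefficients are analytic and nonnegative, and their sum over all $p\in\mathbb Z$ is $1$. Hence $M(\tau)\in[0,1]^N$ and $M(p)=M^p$. One mask is the all-ones vector, so $\varphi(\Theta)=W$ and $\varphi$ is full on $\operatorname{int}W$.

For a teacher with width vector $p$, set $\tau=p$ and set the selected entries of $v$ equal to $\eta$. The other entries are free. Thus $c\le d^*+1$, and Theorem 2 gives $k\le d^*+2$.

For almost every $\eta$, the evaluation map $Y$ from the proof of Lemma 10 is a submersion into $\mathbb R^{r^*}$ near $\eta$. Since $r^*$ is the maximal tangent rank, the gradient in $\eta$ of every $f_\eta^*(x)$ lies in the span of the gradients of the coordinates of $Y$ throughout this neighborhood. The teacher function is therefore constant on the local fiber of $Y$, which has codimension $r^*$. Letting the selected entries of $v$ range over this fiber gives $c\le r^*+1$, and hence $k\le r^*+2$. ∎
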